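# Coins for Cuts: Bounding the Expansion Move Error in MR Reconstruction via Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cut reconstruction of parallel MR images leads to expansion moves that are not submodular. Raj, Singh and Zabih [9] relax each move by roof duality and give every undecided pixel the average of its two candidate intensities. Their main theorem bounds the energy lost by this averaging. We give a short, self-contained proof. Each term of the relaxed energy is an expectation over one coin toss, so the loss in the data terms consists of variances and covariances, and the bound follows from the Cauchy–Schwarz inequality. As in [9], we assume normalized coil sensitivities and a bounded, non-negative separation cost. We do not need that cost to be a metric, and our constant is no larger than the original one.

## 1. Introduction

Parallel magnetic resonance (MR) imaging recovers one image from several aliased observations. With an edge-preserving prior, the reconstruction minimizes a quadratic data cost plus a non-convex smoothness cost. A standard tool for such priors is the expansion move algorithm [4]. Here, however, the products of aliased intensities prevent the usual graph cut from finding the best move.

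Raj, Singh and Zabih [9] therefore use a relaxation in which each pixel carries two labels, and average the labels when they disagree. Their Theorem 1 bounds the resulting increase in energy by an explicit constant, and their Corollary 1 deduces that the output is within this constant of the best expansion move. Their proof sorts the pairs of pixels by the arrangement of their labels and evaluates each kind separately.

In this paper we prove both statements without that classification. We regard the two labels of a pixel as the outcomes of a coin toss. The arrangement of the labels then affects only joint distributions, while our estimates depend only on the distribution at each single pixel.

We begin by stating the energy and its assumptions. Section 3 defines the relaxation, section 4 gives the proof, and section 5 compares it with the original. The results of [9] on which pixels can be undecided are independent of the error bound, and we do not treat them.

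## 2. The expansion move problem

Up to an additive constant, the energy that [9] assigns to a real-valued image $z$ is

$$
E(z)=\sum_p \big(z_p^2+g(p)z_p\big)+2\sum_{(p,q)\in\mathcal N_a}h(p,q)\,z_pz_q+\sum_{(p,q)\in\mathcal N_s}V(z_p,z_q). \tag{1}
$$

Here $\mathcal N_a$ contains the pairs of distinct pixels that alias together, and $\mathcal N_s$ the pairs of spatial neighbors. Both relations are symmetric, and each pair contributes once to its sum. We call the three kinds of summands *pixel terms*, *cross terms* and *smoothness terms*.

The real coefficients $g(p)$ are arbitrary. Beyond the form (1), we assume only that

$$
|h(p,q)|\le 1,\qquad 0\le V\le\lambda. \tag{2}
$$

These conditions hold in the setting of [9, Theorem 1]. There the coil sensitivities are normalized so that $\sum_l|S_l(p)|^2=1$, which gives the unit coefficient of $z_p^2$. Then $h(p,q)=\sum_l|S_l(p)S_l(q)|\le1$ by Cauchy–Schwarz. The separation cost $V$ is a metric with maximum $\lambda$.

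Fix a current image $x$ and a label $\alpha$. An *$\alpha$-expansion* is an image $z$ with $z_p\in\{x_p,\alpha\}$ for all $p$. We write $\chi^*$ for an $\alpha$-expansion of least energy.

### 2.1. Related work

The error bound is due to [9], and we know of no earlier proof other than the one given there. The relaxation is the roof dual of Hammer, Hansen and Simeone [5], in the network form of Boros, Hammer and Sun [3]. Kolmogorov brought it into computer vision (see [7]). The term-by-term description used below, and the passage from two labels to their average, can be found in [6, section 4].

The ideas that we apply are familiar from other settings. Reading a relaxation as a family of local distributions with matching marginals is standard for graphical models [10]. Covariances of local distributions are used to control rounding error by Barak, Raghavendra and Steurer [1]. The closest calculation we know for the cross terms is that of Luedtke, Namazifar and Linderoth [8] (see also [2]). They show that, at a half-integral point, the gap between the McCormick envelopes of a bilinear function is half the total absolute weight of the pairs of fractional coordinates. Our proof does not invoke any result from these papers.

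## 3. Energy minimization via roof duality

A *double labeling* is a pair $\chi=(u,v)$ of $\alpha$-expansions. Its relaxed energy $\tilde E(\chi)$ is obtained by replacing each term $\phi$ of (1) with an average:

$$
\begin{aligned}
\phi(z_p)&\ \mapsto\ \tfrac12\big[\phi(u_p)+\phi(v_p)\big],\\
\phi(z_p,z_q)&\ \mapsto\ \tfrac12\big[\phi(u_p,u_q)+\phi(v_p,v_q)\big]
\quad\text{or}\quad \tfrac12\big[\phi(u_p,v_q)+\phi(v_p,u_q)\big].
\end{aligned} \tag{3}
$$

This is equation (15) of [9], written with labels in place of binary variables. The algorithm takes the first option for submodular terms and the second for the others, so that a graph cut can minimize $\tilde E$. For our purposes any fixed choice will do.

The formulas (3) make sense for all real images $u,v$, and they give $\tilde E(z,z)=E(z)$. We abbreviate $\tilde E(z,z)$ to $\tilde E(z)$.

The *inconsistent* pixels of $\chi$ and its *rounding* are

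$$
\mathcal I=\{\,p\mid u_p\ne v_p\,\},\qquad \hat\chi=\frac{u+v}{2}.
$$

Thus $\hat\chi_p=(x_p+\alpha)/2$ on $\mathcal I$, and every other pixel receives its common label $u_p=v_p$. The algorithm of [9] finds a minimizer $\chi_{\min}$ of $\tilde E$ and outputs its rounding.

## 4. Error analysis

### 4.1. Bounding the rounding error

Let $k$ be the number of pairs in $\mathcal N_s$ that contain an inconsistent pixel, and set

$$
C=-\sum_{p\in\mathcal I}\Big(\frac{x_p-\alpha}{2}\Big)^2+\frac12\sum_{\substack{(p,q)\in\mathcal N_a\\ p,q\in\mathcal I}}\big|(x_p-\alpha)(x_q-\alpha)\big|+\lambda k. \tag{4}
$$

The constant of [9] differs in two places. Its middle sum is written over $p,q\in\mathcal I$, without the restriction to $\mathcal N_a$. In place of $k$ it has $|\mathcal N(\mathcal I)|$, which counts the spatial and aliasing neighbors of each inconsistent pixel. Neither change can decrease the constant.¹ Hence the case $\chi=\chi_{\min}$ of the following statement contains Theorem 1 of [9].

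**Theorem 1** *For an energy (1) satisfying (2), every double labeling $\chi$ obeys $\tilde E(\hat\chi)-\tilde E(\chi)\le C$.*

PROOF: For each term, toss a fair coin to select one of the two evaluations in its average (3). The average is then the expected value of the term at random labels $Z$. In every term involving $p$, the label $Z_p$ is $u_p$ or $v_p$ with equal probability. So it has mean $\hat\chi_p$ and standard deviation $\sigma_p=|u_p-v_p|/2$, which equals $|x_p-\alpha|/2$ on $\mathcal I$ and $0$ elsewhere.

Since $\tilde E(\hat\chi)=E(\hat\chi)$, each term contributes to $\tilde E(\hat\chi)-\tilde E(\chi)$ its value at the mean, minus its mean value. For pixel, cross and smoothness terms these contributions are

$$
\begin{aligned}
\hat\chi_p^2+g(p)\hat\chi_p-\mathbb E\big[Z_p^2+g(p)Z_p\big]&=-\operatorname{Var}Z_p=-\sigma_p^2,\\[2pt]
2h(p,q)\big(\hat\chi_p\hat\chi_q-\mathbb E[Z_pZ_q]\big)&=-2h(p,q)\operatorname{Cov}(Z_p,Z_q)\le2\sigma_p\sigma_q,\\[2pt]
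V(\hat\chi_p,\hat\chi_q)-\mathbb E\big[V(Z_p,Z_q)\big]&\le\lambda,
\end{aligned}
$$

by Cauchy–Schwarz and (2). The last contribution is $0$ when $p,q\notin\mathcal I$, because both labels are then constant. Summing over the terms gives (4). ■

The pair $(\chi^*,\chi^*)$ is a double labeling, so $\tilde E(\chi_{\min})\le E(\chi^*)$. This yields Corollary 1 of [9].

**Corollary 1** *Under the same assumptions, if $\hat\chi$ and $C$ are computed from $\chi_{\min}$, then $E(\hat\chi)-E(\chi^*)\le C$.*

¹ In [9], inconsistency is also described through the binary variables. That description may add to $\mathcal I$ some pixels with $x_p=\alpha$. This leaves $\hat\chi$ unchanged and again cannot decrease the constant.

### 4.2. Size of the bound

The following two observations are not needed for the proof.

First, with cartesian sampling at an integer acceleration factor $R$, each pixel aliases with $R-1$ others. Applying $2\sigma_p\sigma_q\le\sigma_p^2+\sigma_q^2$ to the middle sum of (4) gives

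$$
C\le(R-2)\sum_{p\in\mathcal I}\Big(\frac{x_p-\alpha}{2}\Big)^2+\lambda k.
$$

At $2\times$ acceleration the error is therefore at most $\lambda k$, whatever the intensities.

Second, the quadratic part of Theorem 1 is attained. Take $R\ge2$ mutually aliased pixels with $h=1$, $g=0$ and no smoothness terms, and let $x_p=-1$ and $\alpha=1$. No cross term is submodular, so the algorithm uses the second option in (3), and

$$
\tilde E(u,v)=R+\sum_{p<q}(u_pv_q+v_pu_q)\ \ge\ R-R(R-1).
$$

Equality holds at $u\equiv1$, $v\equiv-1$, which is thus a minimizer. Its rounding is the zero image, which has energy $0$. The loss is $R(R-2)$, and so is $C=-R+2\binom R2$.

## 5. Comparison with [9]

Both proofs compare the two energies term by term, and both rely on the normalization and on (2). The proof in [9] takes two further steps, which ours does not need.

The first is an exact expansion of $\tilde E(\hat\chi)-\tilde E(\chi_{\min})$ into six sums, whose cancellations are left to the reader. To check it, one must distinguish pairs with zero, one or two inconsistent pixels. In the last case one must also determine whether (3) matches $\alpha$ with $\alpha$ or with the old label, which depends on both the term and the labeling. In our proof, one application of Cauchy–Schwarz covers every cross term, and $0\le V\le\lambda$ covers every smoothness term that meets $\mathcal I$.

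The second step uses the metric property to replace the three smoothness sums by three new ones [9, equation (16)], and only then bounds $V$ by $\lambda$. Removing this step also avoids a slip in the printed estimate. For $V(s,t)=\min(|s-t|,2)$ and $(x_p,x_q,\alpha)=(7,3,2)$, the summand of the middle smoothness sum is $1/2$, while its replacement is $0$. Theorem 1 shows that the conclusion of [9] is unaffected.

The shorter argument also uses fewer hypotheses. It needs neither the triangle inequality nor translation invariance of $V$, so it applies, for example, to the truncated quadratic cost.

## References

[1] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2011. arXiv:1104.4680.

[2] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162:523–535, 2017. arXiv:1507.08703.

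[3] E. Boros, P. L. Hammer, and X. Sun. Network flows and minimization of quadratic pseudo-Boolean functions. Technical Report RRR 17-1991, RUTCOR, 1991.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

[5] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming*, 28:121–155, 1984.

[6] V. Kolmogorov. Generalized roof duality and bisubmodular functions. In *Advances in Neural Information Processing Systems 23*, 2010. arXiv:1005.2305.

[7] V. Kolmogorov and C. Rother. Minimizing non-submodular functions with graph cuts - a review. Technical Report MSR-TR-2006-100, Microsoft Research, 2006.

[8] J. Luedtke, M. Namazifar, and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Mathematical Programming*, 136(2):325–351, 2012.

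[9] A. Raj, G. Singh, and R. Zabih. MRF's for MRI's: Bayesian reconstruction of MR images via graph cuts. In *IEEE Conference on Computer Vision and Pattern Recognition (CVPR)*, 2006. Revised July 2006.

[10] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.
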